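# The Price of Blindness in Denoising Noisy Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—A common way to denoise a sparse complex-valued vector is to estimate the noise power from the vector itself and then tune a soft threshold with Stein's unbiased risk estimate (SURE). We determine how far this approach can be improved. We consider $D$ i.i.d. signal entries with an unknown distribution, an activity rate of at most a fixed $p\in(0,1)$, and a signal-to-noise ratio (SNR) of at most $D$, observed in complex Gaussian noise of unknown power. The regret of a denoiser is its excess mean-square error (MSE) per entry over the best fixed soft threshold, in units of the noise power. Among all rules that apply one data-dependent threshold, we prove that the minimax regret has order $1/\log^2 D$. We then construct a blind denoiser of near-linear complexity that does not know $p$ and whose worst-case regret has order $\log D/(D(\log\log D)^2)$. This order cannot be improved even if the noise power is known. All results are asymptotic in $D$.

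## I. Introduction

Channel vectors in millimeter-wave and cell-free systems are often sparse, and soft thresholding improves their estimates at little cost. The best threshold depends on the signal distribution and on the noise power. SURE removes the first dependence. To remove the second, Gallyas-Sanhueza and Studer [1] insert a median-based noise power estimate into SURE. In their simulations, the resulting denoiser, NP BEACHES, comes close to BEACHES [2], which knows the noise power. Their analysis shows that the noise estimate becomes exact for a Bernoulli complex Gaussian (BCG) prior as the activity rate or the SNR vanishes.

We ask how closely a blind denoiser can match the best soft threshold at a fixed activity rate, uniformly over signal distributions. Improving the noise estimate alone leaves a gap that decays only logarithmically. Changing the shrinkage function as well makes the worst-case gap as small, up to a constant factor, as if the noise power were known.

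We call a denoiser *blind* if it uses neither the noise power nor the signal distribution. We call it a *threshold rule* if it soft-thresholds all entries at one level, which may be any function of the observed vector. NP BEACHES is a blind threshold rule.

### A. Prior Art in Blind and Adaptive Denoising

For real-valued signals and known noise power, Donoho and Johnstone [3] analyze SURE tuning with a remainder of order $D^{-1/2}$, up to logarithms. Mousavi, Maleki, and Baraniuk [4] exploit quasi-convexity of the MSE in the threshold. Jiang and Zhang give oracle inequalities relative to the best soft threshold [5] and the best entry-wise rule [6]. Recent blind methods include [7] and [8]. We are not aware of a minimax regret analysis for the blind problem studied here.

The closest lower bounds concern the noise power itself. At a fixed activity rate, its minimax relative error has order $1/\log D$ in the real-valued case [9], [10]; see also [11]. These results do not determine the regret, since a denoiser need not output a noise estimate.

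We adapt several existing ideas:

- matching characteristic functions at low frequencies [9], [11];
- estimating a variance by deconvolving until positivity fails [12], [13];
- improving a shrinkage rule near its kink, as Shao and Strawderman [14] do for the positive-part James–Stein estimator;
- scanning nested scales [15];
- bounding the risk under one distribution by the risk under another [16].

### B. Contributions

For i.i.d. entries with activity rate at most $p<1$ and SNR at most $D$, we find the exact order of the blind minimax regret, both for threshold rules (Theorem 1) and for arbitrary denoisers (Theorem 2). The two orders differ by a factor $D^{1-o(1)}$.

Our construction rests on two facts. First, soft thresholding is dominated by an explicit function, with a quantitative margin. Second, the signals for which this margin is small are signals for which the noise power can be estimated unusually well. The margin therefore pays for the error in the noise estimate.

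### C. Notation

We write $L=\log D$, $\ell=\log L$, and $[x]_+=\max\{x,0\}$. A bar denotes an average over the training entries. The positive constants $c,C$ may change from line to line and may depend on $p$ unless they are called absolute. All $o(\cdot)$ terms are uniform over signal distributions, and $D$ is always sufficiently large in terms of $p$.

## II. Guide to the Blind Denoisers

### A. System Model

**System Model 1.** Fix $p\in(0,1)$. We observe $\mathbf y=\mathbf s+\mathbf n\in\mathbb C^D$, where $\mathbf n\sim\mathcal{CN}(\mathbf 0,N_0\mathbf I)$ is independent of $\mathbf s$. The entries of $\mathbf s$ are i.i.d. with law $G$ and power $E_s$, and
$$\Pr[s\neq0]\le p,\qquad E_s/N_0\le D.$$
Both $G$ and $N_0>0$ are unknown and may depend on $D$.

The SNR cap is used only to control events of negligible probability.

A real function $h$ on $[0,\infty)$ acts on an entry by $y\mapsto h(r)y/r$, where $r=|y|$. Soft thresholding is $\eta_\tau(r)=[r-\tau]_+$. We write
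$$\operatorname{div}h=h'+h/r,\qquad h^N(r)=\sqrt N\,h(r/\sqrt N).$$

**Definition 1 (Regret).** The regret of a denoiser $\hat{\mathbf s}$ is
$$\operatorname{Reg}(\hat{\mathbf s})=\frac{1}{DN_0}\Big(\mathbb E\|\hat{\mathbf s}-\mathbf s\|_2^2-\min_{\tau\in[0,\infty]}\mathbb E\|\eta_\tau(\mathbf y)-\mathbf s\|_2^2\Big).$$

### B. Blind Noise Power Estimation and Threshold Tuning

**Estimator 1 (Noise Power).** Let $k=\lfloor\sqrt L\rfloor$. For $N>0$, let $\widehat{\mathbf T}(N)$ be the symmetric $k\times k$ Toeplitz matrix with entries
$$\hat c_j=e^{j^2/4}\,\overline{\cos(j\Re\{y\}/\sqrt N)},\qquad |j|<k.$$
Reject $N$ if $\lambda_{\min}(\widehat{\mathbf T}(N))<-D^{-1/5}$. Let $z_\circ$ be the $k$th smallest value of $|y_d|^2$. The estimate $\widehat N$ is the smallest rejected point of the grid $\{\exp(iL^{-15}):i\in\mathbb Z\}$ in $[z_\circ,D^3z_\circ]$. If there is none, set $\widehat N=z_\circ$.

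The matrix describes the data after noise of power $N$ has been removed. A negative eigenvalue shows that too much was removed.

As in [1], we insert the estimate into SURE. We also inflate it slightly and omit a term that does not depend on $h$:
$$\widehat S(h)=\overline{(r-h)^2}+(1+L^{-2})\widehat N\,\overline{\operatorname{div}h}.$$
Let $\mathcal T=\{i/L:1\le i\le L^{3/2}\}\cup\{\sqrt L\}$.

**Estimator 2 (Threshold Rule).** Train on all entries, and apply the function $\eta_\tau^{\widehat N}$, $\tau\in\mathcal T$, that minimizes $\widehat S$.

### C. Blind Denoising Beyond Soft Thresholding

**Definition 2 (Corrected Soft Threshold).** For $\tau>0$, let $b=\tau/(5+5\tau^2)$ and $W_\tau=[\tau-2b,\tau+3b]$. Let $q$ take the values $1,-4,6,-4,1$ on the five consecutive subintervals of $W_\tau$ of length $b$. Put
$$J(r)=e^{\eta_\tau(r)^2},\qquad \omega(r)=\frac r\tau e^{\tau^2-r^2},\qquad \lambda=-\frac{\int_{W_\tau}qJ}{\int_{W_\tau}J}.$$
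The corrected soft threshold is $h_\tau=\eta_\tau+\beta$, where $\beta=0$ outside $W_\tau$ and
$$\beta(r)=-\frac{\alpha}{\omega(r)J(r)}\int_{\tau-2b}^r(q+\lambda)J,\qquad r\in W_\tau.$$
Here, $\alpha>0$ is a small absolute constant. The choice of $\lambda$ makes $h_\tau$ continuous.

For barely detectable signals, we also use the ramps
$$\varphi_u(r)=\big[\min\{e^{(r^2-u)/2},1\}-1/L\big]_+.$$
With a large absolute constant $M$, define
$$e^{-u_0}=\frac{M^3L}{D\ell^3},\qquad \mathcal U=\{u_0-j:j=0,\dots,\lfloor10\ell\rfloor\},\qquad \theta_u=\frac{\ell^2e^{-u}}M.$$

**Estimator 3 (Denoiser).** Split the entries into two halves. Train on each half as follows, and apply the selected function to the other half.

1. Compute $\widehat N$ and set $\tau_m=\sqrt{\widehat NL}$.
2. Let $\hat h$ minimize $\widehat S$ over $\{h_\tau^{\widehat N}:\tau\in\mathcal T\}$. Select $\hat h$ if $\widehat S(\hat h)\le\widehat S(\eta_{\tau_m})-\widehat NL^9/D$.
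3. Otherwise, compute
$$\widehat\Pi_u=\overline{\min\{r,\tau_m\}\varphi_u^{\widehat N}-\tfrac12\widehat N\operatorname{div}\varphi_u^{\widehat N}}.$$
Let $\hat u$ be the smallest $u\in\mathcal U$ with $\widehat\Pi_u\ge\widehat N\theta_u$, or $u_0$ if there is none. Select
$$\eta_{\tau_m}+\varphi_{\hat u}^{\widehat N}+D^{-1/2}\min\{r,\widehat N^{1/2}\}.$$

### D. Summary

None of the estimators uses $p$. Each needs $D(\log D)^{O(1)}$ arithmetic operations and function evaluations. The minimax regrets in System Model 1 are as follows.

| Denoisers | Noise power | Order of minimax regret | Attained by |
|---|---|---|---|
| Threshold rules | unknown | $1/L^2$ | Estimator 2 |
| All | unknown | $L/(D\ell^2)$ | Estimator 3 |
| All | known | $L/(D\ell^2)$ | Estimator 3 |

## III. Theory

### A. Main Results

The suprema below are over System Model 1. The proofs are given in Appendices D and E.

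**Theorem 1.** *For every $p\in(0,1)$ and all sufficiently large $D$, every blind threshold rule satisfies*
$$\sup\operatorname{Reg}\ge\frac{c}{\log^2D},$$
*even if it knows $p$. Estimator 2 satisfies $\sup\operatorname{Reg}\le C/\log^2D$.*

**Theorem 2.** *There are absolute constants $\alpha,M,c,C$ such that, for every $p\in(0,1)$ and all $D\ge D_0(p)$, Estimator 3 satisfies*
$$\sup\operatorname{Reg}\le\frac{C\log D}{D(\log\log D)^2}.$$
*Every denoiser satisfies $\sup\operatorname{Reg}\ge c\log D/(D(\log\log D)^2)$, even if $N_0$ is known and the signal is either zero or BCG.*

These theorems have two implications for NP BEACHES. (i) No replacement for the median or for SURE can bring its worst-case regret below order $1/\log^2D$. (ii) This barrier comes from the restriction to soft thresholding. Once that restriction is dropped, blindness costs at most a constant factor.

### B. The MSE of Soft Thresholding

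The position of the grid in Estimator 1 plays no role, so we set $N_0=1$ from now on. Let $\xi=\Re\{s^*y\}/r$. In polar coordinates, $(r,\xi)$ has law $2re^{-(r-\xi)^2}dr\,\nu(d\xi)$. Here, $\nu$ is the law of $|s|\cos\vartheta$ weighted by $e^{-|s|^2\sin^2\vartheta}$, with $\vartheta$ uniform. This measure is symmetric, and $\nu(\{0\})\ge1-p$. The density of $r$ is
$$g(r)=2re^{-r^2}H(r),\qquad H(r)=\int e^{2r\xi-\xi^2}\nu(d\xi)=\mathbb E\big[e^{-|s|^2}I_0(2r|s|)\big].\tag{1}$$
The function $m(r)=\mathbb E[\xi\mid r]=H'/(2H)$ is nonnegative and nondecreasing. Let $Q(\tau)=\Pr[r>\tau]$.

For Lipschitz $h$ with $h(0)=0$, integration by parts gives
$$B(h):=\mathbb E[\operatorname{div}h]=2\mathbb E[(r-m)h],\tag{2}$$
and the MSE of $h$ is
$$R(h)=E_s+\mathbb E[h^2-2hm]=\mathbb E(r-h)^2+B(h)-1.\tag{3}$$
Write $R(\tau)=R(\eta_\tau)$ and $B(\tau)=B(\eta_\tau)$. Then $Q\le B\le2Q$, and
$$\begin{aligned}R'(\tau)&=2\mathbb E[m-\eta_\tau;\,r>\tau]=2\tau Q(\tau)+B'(\tau),\\ B'(\tau)&=-g(\tau)-\mathbb E[1/r;\,r>\tau].\end{aligned}\tag{4}$$
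In particular, $R''=2Q-2mg\le2Q$, and
$$\tau Q(\tau)\le R'(\tau)+g(\tau)\quad(\tau\ge1),\tag{5}$$
$$R(\sigma)-R(\tau)\le(\sigma^2-\tau^2)Q(\tau)\quad(\sigma\ge\tau).\tag{6}$$

Part (a) of the next lemma is a quantitative, complex-valued version of the quasi-convexity used in [4].

**Lemma 1.**

*(a) The function $e^{\tau^2}R'(\tau)$ is strictly increasing and at least $-3$. The MSE has a unique minimizer $\tau_*\in[c,\infty]$. If $\tau_*<\infty$, then*
$$R(\tau)-R(\tau_*)\ge\frac{c\,e^{-\tau_*^2}}{(1+\tau_*)^4}\min\{(1+\tau_*)|\tau-\tau_*|,1\}^2.\tag{7}$$

*(b) We have $g(r)\le2rQ(r)$, so $e^{r^2}Q(r)$ is nondecreasing.*

*(c) For finite $\tau\in[1,\tau_*]$ and an absolute constant $C$,*
$$H(\tau)\le C,\qquad Q(\tau)\le Ce^{-\tau^2},\qquad \mathbb E\,e^{\tau\min\{|s|,1\}/2}\le C.$$

The proof is given in Appendix A. The bound on $Q$ also holds trivially for $\tau<1$.

### C. Analysis of Estimator 1

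Let $\mathcal E=\mathbb E\min\{|s|^2,1\}$.

**Lemma 2.** *On an event of probability at least $1-D^{-20}$, the following hold.*

*(a) $1<\widehat N\le1+C/L$.*

*(b) For every $\kappa>0$ and $D\ge D_0(p,\kappa)$, if $\tau_*^2\ge\kappa L$, then $\widehat N\le1+\kappa/L$.*

*(c) If $\mathcal E\le L^{-16}$, then $\log\widehat N<2L^{-15}$.*

The proof is given in Appendix B. Parts (a) and (b) give the key relation
$$(\widehat N-1)\min\{1+\tau_*^2,L\}=o(1).\tag{8}$$

### D. Analysis of the Corrected Soft Threshold

**Lemma 3.** *Let $\alpha$ be a sufficiently small absolute constant. For $\tau>0$, $N\in[1,5/4]$, and $\sigma=\sqrt N\tau$,*
$$R(h_\tau^N)\le R(\sigma)-\big(cb^2-C(N-1)\big)\Pr[r\in\sqrt NW_\tau],$$
*with absolute $c,C$. Moreover,*
$$\Pr[r\ge\sqrt N(\tau-2b)]\le3Q(\sigma),\qquad Q(\sigma)/2\le B(h_\tau^N)\le3Q(\sigma).$$

The proof is given in Appendix C.

**Remark 1.** At the best threshold, the correction gains at least a constant times $Q(\tau_*)/(1+\tau_*^2)$. Overestimating the noise power costs at most a constant times $(\widehat N-1)Q(\tau_*)$. By (8), the gain is the larger term whenever $\tau_*^2\le L$.

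## IV. Conclusions

For i.i.d. signals with activity rate at most $p<1$ and SNR at most $D$, blind threshold tuning has minimax regret of order $1/\log^2D$. Unrestricted blind denoising has minimax regret of order $\log D/(D(\log\log D)^2)$, the same as with known noise power.

Our constants and logarithmic exponents were chosen to simplify the proofs, and $D_0(p)$ is not explicit. We report no simulations and claim no advantage at the dimensions simulated in [1]. Practical versions of Estimator 3, and extensions to approximately sparse or correlated signals, remain open.

## Appendix A: Proof of Lemma 1

*Part (a).* With $w=x-\xi$, equation (4) reads
$$R'(\tau)=-4\int\!\!\int_0^\infty w(\tau+x)e^{-(\tau+w)^2}dx\,\nu(d\xi).$$
Hence,
$$R''+2\tau R'=4\int\!\!\int_0^\infty\big[2w^2(\tau+x)-w\big]e^{-(\tau+w)^2}dx\,\nu(d\xi).$$

Suppose $\xi\ge0$. The integrand is nonnegative where $w<0$. Where $w\ge0$, we use $x\ge w$ and integrate by parts. The inner integral is therefore at least $\int_0^\infty we^{-(\tau+w)^2}dw$.

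Suppose $\xi<0$. Then $w>x$, so $w(\tau+x)\ge x(\tau+w)$. Also,
$$\int_0^\infty2wx(\tau+w)e^{-(\tau+w)^2}dx=\int_0^\infty(w+x)e^{-(\tau+w)^2}dx,$$
so the inner integral is nonnegative.

Keeping only the atom at $\xi=0$ gives
$$(e^{\tau^2}R')'\ge4(1-p)\int_0^\infty xe^{-2\tau x-x^2}dx\ge\frac c{1+\tau^2}.$$
Integrating twice over $|\tau-\tau_*|\le1/(1+\tau_*)$, and using monotonicity outside this interval, proves (7). Since $g(r)\le2r$, we have $R'(0)=-\mathbb E[1/r]\ge-3$. Since $H\ge1-p$, equation (4) gives $R'(\tau)\le2\tau-2(1-p)\int_\tau^\infty e^{-r^2}dr$. This is negative for small $\tau$, so $\tau_*\ge c$.

*Part (b).* Because $H$ is nondecreasing, $Q(r)\ge e^{-r^2}H(r)$.

*Part (c).* Here $R'(\tau)\le0$ and $H(\tau+x)\ge H(\tau)(1+2m(\tau)x)$. Dividing (4) by $g(\tau)$ yields
$$1\ge\int_0^\infty\Big(2\tau+2x-\frac1\tau\Big)e^{-2\tau x-x^2}(1+2m(\tau)x)\,dx\ge1-\frac1{2\tau^2}+\frac{c\,m(\tau)}\tau.$$
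Thus $m(\tau)\le C/\tau$ and $H(\tau)\le e^{2\tau m(\tau)}\le C$. The bound on $Q$ follows from (5).

Since $I_0(x)\ge ce^{3x/4}$, equation (1) gives $\mathbb E[e^{\tau|s|/2};|s|\le\tau]\le C$. Finally, $\Pr[|s|>\tau]\le2Q(\tau)\le Ce^{-\tau^2}$. ∎

## Appendix B: Proof of Lemma 2

### A. Prerequisites

Let $\phi=\pm\Re\{s\}/\sqrt N$, with an independent random sign, and let $v=(1-1/N)/2$. The matrix $\mathbf T(N)=\mathbb E\widehat{\mathbf T}(N)$ has entries
$$c_j=e^{vj^2/2}\,\mathbb Ee^{\mathrm ij\phi}.$$
The density of $|y|^2$ is at most one, so $\Pr[z_\circ<D^{-2}]\le D^{-k}$. The probability that $z_\circ>1$ is exponentially small. Since $e^{j^2/4}\le D^{1/4}$, Hoeffding's inequality gives
$$\|\widehat{\mathbf T}(N)-\mathbf T(N)\|\le CkD^{1/4}\sqrt{L/D}\le D^{-1/5}$$
at all grid points in $[D^{-2},2]$, except with probability $D^{-21}$. We work on the event that this bound holds and $z_\circ\in[D^{-2},1]$.

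For $N\le1$, the $c_j$ are values of a characteristic function. Hence $\mathbf T(N)$ is positive semidefinite, and $N$ is not rejected. For each part of the lemma, it remains to find a suitable grid point at which
$$\lambda_{\min}(\mathbf T(N))<-2D^{-1/5}.\tag{9}$$

### B. Parts (a) and (c)

If (9) fails at $N>1$, then $|c_j|\le2$ for $|j|<k$. The Fejér kernel is nonnegative and equals $k$ at zero, so
$$(1-p)k\le\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)\mathbb Ee^{\mathrm ij\phi}\le2+2\sqrt{2\pi/v}.$$
Thus $v\le C/L$, which proves (a).

For (c), take the grid point with $\log N\in[L^{-15},2L^{-15})$. Then $c_1\ge e^{v/2}(1-2\mathcal E)\ge1+cL^{-15}$. Since $\lambda_{\min}\le1-c_1$, inequality (9) holds.

### C. Part (b)

Take the first grid point with $\log N\ge\kappa/(2L)$. Suppose that (9) fails along a sequence $D\to\infty$ of laws with $\tau_*^2\ge\kappa L$. Along this sequence, $Lv\to a:=\kappa/4$.

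Put $U_D=\sqrt L\sin\phi$. Lemma 1(c) gives $\mathbb Ee^{\sqrt\kappa|U_D|/2}\le C$, and it shows that $\phi\to0$ in probability. Along a subsequence, $U_D$ converges in law to a variable $U$ that has an exponential moment and satisfies $\Pr[U=0]\ge1-p$.

Let $Z$ be an independent standard real Gaussian variable. The variables
$$V_D=\sqrt L\sin(\phi+\mathrm i\sqrt vZ)=U_D\cosh(\sqrt vZ)+\mathrm i\sqrt L\cos\phi\,\sinh(\sqrt vZ)$$
have bounded moments of every order. Their moments therefore converge to those of $V=U+\mathrm i\sqrt aZ$.

Fix a real polynomial $P$ of degree $n$. Write $P(\sqrt L\sin x)=\sum_{|j|\le n}a_je^{\mathrm ijx}$, where $a_{-j}=a_j^*$ and $\sum|a_j|^2\le C_PL^n$. Once $k>2n$,
$$\mathbb EP(V_D)^2=\sum_{j,l}a_ja_l^*c_{j-l}\ge-2C_PL^nD^{-1/5}.$$
Thus $\mathbb EP(V)^2\ge0$ for every real polynomial $P$.

The moments of $V$ are real. Hamburger's theorem [17] states that a real sequence with positive semidefinite Hankel matrices is the moment sequence of a measure on $\mathbb R$. Hence some real random variable $Y$ has the moments of $V$.

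Let $Z'$ be another independent standard Gaussian variable. Since $\mathbb E(Z'+\mathrm iZ)^n=0$ for $n\ge1$, the variable $Y+\sqrt aZ'$ has the moments of $U$. A law with an exponential moment is determined by its moments. Therefore $U$ has a density, which contradicts $\Pr[U=0]>0$. ∎

## Appendix C: Proof of Lemma 3

We have $b\le1/10$ and $\tau b\le1/5$. Direct integration gives $\int q=0$ and $\int q\eta_\tau^2=-b^3$. Since $0\le J-1-\eta_\tau^2\le\eta_\tau^4$ on $W_\tau$,
$$-b^3-25b^5\le\int qJ\le-b^3+44b^5.$$
Together with $5b\le\int J\le5.5b$, this gives $b^2/10\le\lambda\le b^2/4$.

On $W_\tau$, we have $c\le\omega\le C$ and $|\omega'|\le C/b$. Consequently, $|\beta|\le C\alpha b$ and $|\operatorname{div}\beta|\le C\alpha$. Lemma 1(b) gives the stated probability bound, and the bounds on $B(h_\tau^N)$ follow for small $\alpha$.

Let $x=r/\sqrt N$. By construction, on $W_\tau$,
$$\operatorname{div}\beta-2(x-\eta_\tau)\beta=\frac{(\beta\omega J)'}{\omega J}=-\frac{\alpha(q+\lambda)}\omega.$$
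Hence, by (3),
$$R(h_\tau^N)-R(\sigma)=\mathbb E\Big[N\beta^2-\frac{N\alpha(q+\lambda)}\omega-(N-1)\operatorname{div}\beta;\ x\in W_\tau\Big].$$
The density of $x$, divided by $\omega$, is proportional to $e^{-(N-1)(x^2-\tau^2)}H(\sqrt Nx)$. The first factor is $1+O(N-1)$ on $W_\tau$. By (1), the second is a positive mixture of exponentials, and for every real $a$,
$$\int_{W_\tau}q(x)e^{ax}dx=(e^{ab}-1)^4\int_{\tau-2b}^{\tau-b}e^{ax}dx\ge0.$$
The MSE difference is therefore at most
$$\big(C\alpha^2b^2-c\alpha b^2+C\alpha(N-1)\big)\Pr[x\in W_\tau].$$
Choosing $\alpha$ small completes the proof. ∎

## Appendix D: Proof of Theorem 1

### A. Two Nearly Indistinguishable Models

Let $\mathsf e_x$ be the unit mass at $x$, and let $\Phi_v=\mathcal{CN}(0,v)$. Fix a real Schwartz function $K$ on $\mathbb R^2$ whose Fourier transform equals one on the unit disk. Set $T=4\sqrt L$, $K_T(x)=T^2K(Tx)$, and
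$$\zeta=K_T*(\Phi_\delta-\mathsf e_0).$$
This signed measure has total mass zero. The heat equation gives $\|\zeta\|_1\le\delta\|\nabla^2K_T\|_1/4\le C\delta L$. Choose $\delta=c/L$ so that $\epsilon:=\|\zeta\|_1\le p/2$, and define
$$P=(1-\epsilon)\sum_{j\ge0}|\zeta|^{*j},\qquad A=(1-p/2)\mathsf e_0+(p/2)\mathsf e_1.$$
Since $P*|\zeta|=P-(1-\epsilon)\mathsf e_0$, the measure $P+P*\zeta$ is a probability measure with mass at least $1-\epsilon$ at zero. Consider:

- Model 0, with signal law $A*P$ and noise power $1+\delta$;
- Model 1, with signal law $A*(P+P*\zeta)$ and noise power $1$.

Both activity rates are at most $p$. Both signal laws have bounded sixth moments, because $\int|x|^6d|\zeta|\le C$ and $\epsilon\le1/2$.

The densities of $y$ differ by $A*P*(\Phi_\delta-\mathsf e_0)*f$, where $f=\Phi_1-K_T*\Phi_1$. The Fourier transform $\hat f$ vanishes on the disk of radius $T$ and has Gaussian decay. By Cauchy–Schwarz and Plancherel,
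$$\|f\|_1\le C\|(1-\nabla^2)\hat f\|_2\le Ce^{-T^2/8}=CD^{-2}.$$
Thus the two laws of $\mathbf y$ are at total variation distance $O(1/D)$.

### B. Lower Bound

Let $R_i$ be the MSE in Model $i$, and let $\tau_*$ and $B$ refer to Model 1. Its signal has mass at least $p/4$ at one, so Lemma 1 gives $c\le\tau_*\le C$. On $[\tau_*/2,2\tau_*]$, we have $B'\le-c$, and Stein's formula gives
$$R_0(\tau)=R_1(\tau)+\delta(B(\tau)-1)+O(D^{-2}).$$
Fix a small $a>0$. If $|\tau-\tau_*|\ge a\delta/2$, then (7) gives $R_1(\tau)-\min R_1\ge ca^2\delta^2$. Otherwise, $R_1''\le2$ gives
$$R_0(\tau)-R_0(\tau_*+a\delta)\ge(ca/2-a^2)\delta^2-O(D^{-2}).$$
Hence the two excess MSEs sum to at least $c\delta^2$ for every $\tau\in[0,\infty]$. By the total variation bound, every data-dependent $\hat\tau$ satisfies
$$\sum_{i=0}^1\mathbb E_i[R_i(\hat\tau)-\min R_i]\ge c\delta^2.$$

It remains to compare $R_i(\hat\tau)$ with the realized loss. The derivative of $|\eta_\tau(y)-s|^2$ in $\tau$ is bounded in magnitude by $2(|y|+|s|)\mathbb 1\{|y|>\tau\}$. The $L^2$ norm of this bound is at most $C\min\{1,\tau^{-2}\}$. Integrating over $\tau$ gives
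$$\mathbb E_i\sup_\tau\Big|\tfrac1D\|\eta_\tau(\mathbf y)-\mathbf s\|_2^2-R_i(\tau)\Big|\le CD^{-1/2}.$$
The lower bound follows.

### C. Upper Bound

Work on the event of Lemma 2. Define $\delta$ by $1+\delta=(1+L^{-2})\widehat N$, so that $L^{-2}\le\delta\le C/L$. Let $\tau_0$ be the largest point of $\widehat N^{1/2}\mathcal T$ not exceeding $\tau_*$.

Either $\tau_*-\tau_0\le2/L$ or $\tau_0^2\ge L$. Using $R''\le2Q$ in the first case and Lemma 1(a) in the second, we obtain
$$R(\tau_0)-R(\tau_*)\le CQ(\tau_0)/L^2+C/D.\tag{10}$$
Similarly, $|B'|\le(2\tau+1/\tau)Q$ and Lemma 1(c) give $B(\tau_0)-B(\tau_*)\le C/L$.

Only $L^{O(1)}$ deterministic pairs of noise value and threshold can occur. By Hoeffding's inequality, $\widehat S$ is within $D^{-1/3}$ of $R+1+\delta B$ for all of them, except with probability $D^{-20}$. The selected threshold $\hat\tau$ then satisfies
$$\Delta:=R(\hat\tau)-R(\tau_*)\le\delta\big(B(\tau_*)-B(\hat\tau)\big)+C/L^2.$$
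If $\hat\tau\le\tau_*$, the first term is nonpositive. Otherwise, Lemma 1 gives
$$B(\tau_*)-B(\hat\tau)\le Ce^{-\tau_*^2}\min\{(1+\tau_*)(\hat\tau-\tau_*),1\}\le C\sqrt\Delta.$$
In both cases, $\Delta\le C/L^2$.

At each possible threshold, the realized loss has variance at most $CL^2/D$. Replacing $R(\hat\tau)$ by the realized loss therefore costs $L^{O(1)}/\sqrt D$ in expectation.

On the exceptional event, the loss is at most $2\overline{|n|^2}+2LD^3z_\circ$. Bounding $z_\circ$ by the sums of $|y_d|^2$ over two disjoint groups of $k$ entries gives $\mathbb Ez_\circ^2\le k^2(1+D)^2$. By Cauchy–Schwarz, this event contributes $o(1/D)$. ∎

## Appendix E: Proof of Theorem 2

Write $X(h)=R(h)-R(\tau_*)$. The halves are independent, so it suffices to bound the expectation of $X$ at the function selected from one half. Every selectable function satisfies $|h|\le3r$, and hence $X(h)\le CD$. Events of probability $O(D^{-20})$ are therefore negligible. We work on the event of Lemma 2.

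### A. Analysis of Step 2

Define $\delta$ and $\tau_0$ as in Appendix D-C, and put $\gamma=e^{-\tau_0^2}/(1+\tau_0^2)$. By (8) and Lemma 1(c), we have $\delta Q(\tau_0)=o(\gamma)$.

Consider a candidate $f$, corrected or not, with threshold $\sigma\in\widehat N^{1/2}\mathcal T$. Let $\widehat X(f)=\widehat S(f)-\widehat S(\eta_{\tau_0})$. For each fixed value of $\widehat N$, this is an average with mean
$$R(f)-R(\tau_0)+\delta\big(B(f)-B(\tau_0)\big).$$
Its summands are bounded by $CL$ and are nonzero with probability at most $3Q(\sigma)+Q(\tau_0)$. We apply Bernstein's inequality and a union bound over the $L^{O(1)}$ possibilities. Outside a negligible event, every deviation is at most
$$\big(Q(\sigma)+Q(\tau_0)\big)/L^3+CL^6/D.$$
The term $Q(\sigma)/L^3$ is absorbed by $\delta B(f)\ge Q(\sigma)/(2L^2)$. Using (10), we obtain
$$X(f)\le\widehat X(f)+\epsilon\ \text{ for all }f,\qquad \widehat X(f)\le X(f)+\epsilon\ \text{ if }\sigma\ge\tau_0,\tag{11}$$
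where $\epsilon=o(\gamma)+CL^6/D$.

Apply Lemma 3 at $\sigma=\tau_0$. The zero entries give the window probability at least $ce^{-\tau_0^2}$, and $b^2\ge c/(1+\tau_0^2)$. Since $\hat h$ minimizes $\widehat X$,
$$\widehat X(\hat h)\le-c\gamma+CL^6/D.\tag{12}$$
By (6) and (10), we also have $X(\eta_{\tau_m})\le CL^2\gamma+C/D$.

If Step 2 selects $\hat h$, these bounds give
$$X(\hat h)\le\min\{-c\gamma,\ CL^2\gamma-L^9/D\}+CL^6/D\le-L^6/D.\tag{13}$$
If it does not, then (11) gives $\widehat X(\hat h)\ge-\epsilon-2L^9/D$. By (12), this forces $\gamma\le CL^9/D$, and thus
$$\tau_*^2\ge L-11\ell.\tag{14}$$
The upper bound is proved for every law that violates (14). We assume (14) in the next three subsections, where all constants are absolute.

### B. Prerequisites for Step 3

Fix a possible value $N$ of $\widehat N$, and write $\varphi_u$ for $\varphi_u^N$. Let $z=r^2$ and $\mathsf H(z)=H(\sqrt z)$. By (1), $\mathsf H$ is a power series with nonnegative coefficients, and $z$ has density $e^{-z}\mathsf H(z)$. All ramps vanish below $z_0=L-13\ell$. Lemma 1(c) gives
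$$\mathsf H(z_0)\le C,\qquad \Pr[z\ge z_0]\le CL^{13}/D.$$

For bounded $f\ge0$ that is constant on $[\tau_m,\infty)$, define the monotone linear functional
$$\Pi(f)=\int_0^{\tau_m^2}f(\sqrt z)\sqrt z\,\mathsf H'(z)e^{-z}dz+\tfrac12f(\tau_m)[R'(\tau_m)]_+.$$
Equation (4) and $R'(\tau_m)\ge-3/D$ imply
$$\Pi(f)-2f(\tau_m)/D\le\mathbb E[f(m-\eta_{\tau_m})]\le\Pi(f).\tag{15}$$
Put $\Pi_u=\Pi(\varphi_u)$ and $f_0=D^{-1/2}\min\{r,\sqrt N\}$. By (3) and (15),
$$X(\eta_{\tau_m}+\varphi_u+f_0)\le X(\eta_{\tau_m})+2\mathbb E\varphi_u^2-2\Pi_u-2\Pi(f_0)+C/D.\tag{16}$$

Suppose that $\mathcal E>L^{-16}$. Lemma 1(c) gives $\Pr[|s|>1]\le Ce^{-\sqrt L/3}$. Hence $\mathsf H'(0)=\mathbb E[|s|^2e^{-|s|^2}]\ge cL^{-16}$, and $\Pi(f_0)\ge cL^{-16}D^{-1/2}$. The positive terms in (16) are at most $CL^{13}/D$, so (16) is negative. Together with (13), this settles the case.

From now on, let $\mathcal E\le L^{-16}$. By Lemma 2(c), $N$ takes one of at most two deterministic values, both $1+O(L^{-15})$. Put $\Delta=X(\eta_{\sqrt L})$. By (6) and Lemma 1,
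$$|X(\eta_{\tau_m})-\Delta|\le C/D.$$
Let $\mu_u=\min\{e^{(z-u)/2},1\}$. The ramp $\varphi_u$ vanishes for $z<u-2\ell$ and satisfies
$$\varphi_u\le2\mu_u,\qquad |\operatorname{div}\varphi_u|\le C\sqrt L\mu_u,\qquad \varphi_u\ge\mu_u/2\ \text{ for }z\ge u-2\ell+2.\tag{17}$$

### C. The Cost of the Selected Ramp

We first show that
$$\mathbb E\varphi_u^2\le C\ell e^{-u}+C\ell L^{-1/2}\Pi_u.\tag{18}$$
Convexity gives $\mathsf H(z)\le C+14\ell\,\mathsf H'(z)$ on $[z_0,\tau_m^2]$. Together with $\int\varphi_u^2e^{-z}dz\le C\ell e^{-u}$, this bounds the contribution of $r\le\tau_m$. For the remaining part, (5) and convexity give
$$Q(\tau_m)\le\frac{[R'(\tau_m)]_+}{\tau_m}+2e^{-\tau_m^2}\Big(C+14\ell\int_{\tau_m^2-1}^{\tau_m^2}\mathsf H'\Big).$$
Since $\varphi_u\ge1/2$ for $z\ge\tau_m^2-1$, inequality (18) follows.

By (2), (15), and $N-1=O(L^{-15})$, the mean of $\widehat\Pi_u$ is $\Pi_u+O(1/D)$. Its summands are bounded by $C\sqrt L$ and have second moment at most
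$$CL\,\mathbb E[\mu_u^2;z\ge u-2\ell]\le CL\,\mathbb E\varphi_u^2.$$
Here we used (17), and the fact that $[u-2\ell,u-2\ell+2]$ contributes no more than the next interval of length two, because $\mathsf H$ is nondecreasing.

Call $u$ *misjudged* if
$$|\widehat\Pi_u-\Pi_u|>\max\{\theta_u,\Pi_u\}/4$$
for either value of $N$. For $u=u_0-j$, Bernstein's inequality and (18) give
$$\Pr[u\text{ misjudged}]\le4\exp\Big(-c\min\Big\{\frac{D\theta_u^2}{L\ell e^{-u}},\frac{D\theta_u}{\ell\sqrt L}\Big\}\Big)\le4e^{-cMe^j},\tag{19}$$
with $c$ independent of $M$.

If $u$ passes the test in Step 3 and is not misjudged, then $\Pi_u\ge3\theta_u/4$, and (18) gives $2\mathbb E\varphi_u^2\le\Pi_u$. For every other $u$, we have $2\mathbb E\varphi_u^2\le\Pi_u+C\ell e^{-u}$. By (16), the function selected in Step 3 satisfies
$$X\le\Delta-\Pi_{\hat u}+Y,\tag{20}$$
where
$$Y=C\ell e^{-u_0}+C\sum_{u\in\mathcal U}\ell e^{-u}\mathbb 1\{u\text{ misjudged}\}.$$
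By (19), $\mathbb EY\le CM^3L/(D\ell^2)$.

### D. The Gain of the Selected Ramp

Let $K=512$. Define $t_1$ by $e^{-u_0}=K^2e^{-t_1}/(L\ell^2)$, and put $t=\min\{\tau_*^2,t_1\}$. Let $u_*$ be the largest point of $\mathcal U$ with
$$e^{-u_*}\ge K^2e^{-t}/(L\ell^2).$$
By (14), this point exists, the two sides differ by a factor of at most $e$, and $u_*=t+\ell+O(\log\ell)$. For $\chi=\eta_{\sqrt t}-\eta_{\tau_m}$, we claim that
$$\Pi(\chi)\le\Pi_{u_*}/4.\tag{21}$$

We have $\chi\le\min\{[z-t]_+,12\ell\}/\sqrt L$. For $z\ge t+\ell/4$, it follows from (17) that $\chi\le\varphi_{u_*}/8$.

For smaller $z$, put $F(z)=e^{-z/2}\mathsf H'(z)$. If $z\ge2$, $0\le x\le\sqrt z$, and $i\ge0$, then
$$(1+x/z)^ie^{-x/2}+(1-x/z)^ie^{x/2}\ge1.$$
Indeed, for $i\ge z$ the first term suffices. For $i<z$, the sum is at least $2(1-x^2/z^2)^{z/2}\ge1$. Since $F$ is a nonnegative combination of the functions $z^ie^{-z/2}$, we get $F(z)\le F(z+x)+F(z-x)$. Averaging over $x\in[0,\ell/4]$ gives
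$$\max_{[t,t+\ell/4]}F\le\frac{4I}\ell,\qquad I:=\int_{t-\ell/2}^{t+\ell/2}F.$$
The interval $[t,t+\ell/4]$ therefore contributes at most
$$e^{-t/2}\,\frac{4I}\ell\int_0^\infty xe^{-x/2}dx=\frac{16e^{-t/2}I}\ell$$
to $\Pi(\chi)$. On the other hand, (17) gives $\Pi_{u_*}\ge Ke^{-t/2}I/(4\ell)$. This contribution is thus at most $\Pi_{u_*}/8$, which proves (21).

If $\tau_*\le\tau_m$, then $0\le\eta_{\tau_*}-\eta_{\tau_m}\le\chi$, and (3) and (15) give $X(\eta_{\tau_m})\le2\Pi(\chi)$. Otherwise, Lemma 1(a) gives $X(\eta_{\tau_m})\le C/D$. In both cases,
$$\Pi_{u_*}\ge2\Delta-C/D.\tag{22}$$
Note that $\Pi_u$ is nonincreasing in $u$. If $t=t_1$, then $\hat u\le u_0=u_*$, and (13), (20), and (22) finish the proof.

Now let $t=\tau_*^2<t_1$. Optimality of $\tau_*$ and Lemma 1(b) give
$$2\Pi(\chi)\ge\mathbb E\chi^2\ge cQ(\sqrt{t+1})/L\ge ce^{-t}/L.$$
By (21), $\Pi_{u_*}\ge2\theta_{u_*}$ if $M$ is a sufficiently large absolute constant. Let $\mathcal F$ be the event that $u_*$ is misjudged. Outside $\mathcal F$, we have $\hat u\le u_*$. Whichever step makes the selection, (13), (20), and (22) give
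$$X\le Y+C/D+\Delta\mathbb 1_{\mathcal F}-\min\{\Delta,L^6/D\}\mathbb 1_{\mathcal F^c}.\tag{23}$$
Write $u_*=u_0-j$. By (6), $\Delta\le CLe^{-t}\le Ce^jL^3/D$. By (19), for large $M$,
$$\Pr[\mathcal F]\le\tfrac12,\qquad \Delta\Pr[\mathcal F]\le\tfrac12\min\{\Delta,L^6/D\}.$$
The last two terms of (23) thus have nonpositive total expectation. This proves the upper bound.

### E. Lower Bound

Let $N_0=1$ be known. Model 0 has $\mathbf s=\mathbf 0$. There, the regret of a denoiser is $\rho=\mathbb E_0\|\hat{\mathbf s}\|_2^2/D$.

For Model 1, put $a=1/2+1/\ell$ and $e^{-t_2}=1/(D\ell)$. Take a BCG signal with activity rate $\epsilon=e^{-at_2}/(1-a)=o(1)$, whose nonzero entries have variance $a/(1-a)$. The likelihood ratio and posterior mean of one entry are
$$\mathsf H(z)=1-\epsilon+\psi(z),\qquad \mathsf m(y)=\frac{ay\psi(z)}{\mathsf H(z)},\qquad\text{where }\psi(z)=e^{a(z-t_2)}.$$
We measure each denoiser by its gain in MSE over the zero estimate in Model 1.

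Choose $t$ with $\psi(t)=3/L$. Then $t\sim L$ and $e^{-t}\ge cL^2/(D\ell)$. With $x=z-t\ge0$, we have $r\eta_{\sqrt t}\ge x/2$ and $\eta_{\sqrt t}^2\le x^2/(4t)$. The gain of $\eta_{\sqrt t}$ is therefore at least
$$e^{-t}\int_0^\infty\Big[\frac{3x}{2L}-\frac{x^2}{4t}\Big(1+\frac3Le^{ax}\Big)\Big]e^{-x}dx\ge\frac{c_1L}{D\ell}.\tag{24}$$

Now consider any denoiser. For a constant $K_1$, let $\mathcal A=\{\max_dz_d\le t_2+K_1\}$, and let $\Lambda=\prod_d\mathsf H(z_d)$. Conditionally on $\mathbf y$, the total gain is at most both $2\|\hat{\mathbf s}\|_2\|\mathsf m(\mathbf y)\|_2$ and $\|\mathsf m(\mathbf y)\|_2^2$. By Cauchy–Schwarz, the gain per entry is at most
$$2\sqrt{\rho\,\mathbb E_0[\Lambda^2|\mathsf m(y_1)|^2;\mathcal A]}+\mathbb E_1[|\mathsf m(y_1)|^2;\mathcal A^c].\tag{25}$$
Direct integration gives
$$\mathbb E_0[\psi^2;z\le t_2+K_1]\le\tfrac\ell2e^{-t_2+2K_1/\ell}\le1/D.$$
Hence $\mathbb E_0[\mathsf H^2;z\le t_2+K_1]\le1+1/D$, and the first term of (25) is at most $C\sqrt{\rho L/D}$.

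For large $D$, with $C$ independent of $K_1$, we also have $\mathbb E_1|\mathsf m|^2\le CL/D$ and
$$\mathbb E_1[|\mathsf m|^2;z>t_2+K_1]\le\frac{CLe^{-K_1/3}}{D\ell},\qquad \Pr\nolimits_1[\mathcal A^c]\le\frac{Ce^{-K_1/3}}\ell.$$
By independence of the entries, the second term of (25) is at most $CLe^{-K_1/3}/(D\ell)$. Choose $K_1$ so that this is at most half of the bound in (24). The regret in Model 1 is then at least
$$\frac{c_1L}{2D\ell}-C\sqrt{\rho L/D}.$$
Either this quantity or $\rho$ is at least $cL/(D\ell^2)$. ∎
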